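# A Short Proof of the Non-Levin NP-Hardness of Implicit MCSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Juvekar, and Kabanets (ECCC 2026) proved that gap versions of the Implicit Minimum Circuit Size Problem and of full-support PAC learning are NP-hard under randomized polynomial-time half-Levin reductions, but not under randomized Levin reductions. They assume that

- (CRYPTOGRAPHY) subexponentially secure indistinguishability obfuscation exists, and
- (PROOF COMPLEXITY) no propositional proof system is infinitely-often subexponentially optimal.

We give a short proof of this theorem, with the same assumptions and parameters. It uses no trapdoor permutations, hidden-bits proofs, hardness–randomness tradeoffs, or universal one-way hash functions. Beyond the Cook–Levin theorem, we import only the classical construction of (puncturable) pseudorandom functions from one-way functions.

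The main step is a direct witness-indistinguishable proof. The prover fixes the first messages of many copies of a three-move protocol by sending one short obfuscated program, and soundness follows by counting programs.

# 1 Introduction

The Minimum Circuit Size Problem (MCSP) asks whether a given truth table can be computed by a circuit of a given size. Its NP-hardness is a long-standing question, and the usual kind of reduction is unlikely to settle it. A *Levin* reduction translates witnesses efficiently in both directions, and Mazor and Pass [MP24] ruled out such reductions to gap MCSP under cryptographic assumptions. Hirahara and Ilango [HI25] later obtained a conditional, quasipolynomial-time reduction that avoids this barrier.

**Implicit MCSP and Learning.** Goldberg, Juvekar, and Kabanets [GJK26] introduced a variant, ImpMCSP, in which a total function $f$ is presented by a circuit that samples pairs $(x,f(x))$, with every $x$ occurring with positive probability. Allowing conflicting labels gives the learning problem Total-Learn. They showed that one pair of assumptions makes both problems NP-hard and also excludes Levin reductions to them. Their proof rests on a long chain of cryptographic and derandomization results. The purpose of this paper is to remove that chain.

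## 1.1 Our Results

The following two assumptions, made precise in Section 2, are in force throughout.

1. (CRYPTO) A subexponentially secure indistinguishability obfuscator ($i\mathcal O$) exists.
2. (PROOF COMPLEXITY) No propositional proof system (PPS) is infinitely-often subexponentially optimal.

We reprove the main result of [GJK26], their Theorem 1, together with its analogue for learning, their Theorem 2.

**Theorem 1** (Non-Levin NP-hardness [GJK26])**.** *Under the two assumptions, the following hold for both $\mathsf{Gap}_{g,\varepsilon}\text{-}\mathsf{ImpMCSP}[s]$ and $\mathsf{Total\text{-}Learn}_{g,\varepsilon}[s]$.*

1. *For some polynomial $s$ and all subexponential $g$ and $\varepsilon^{-1}$, the problem is NP-hard under randomized polynomial-time half-Levin reductions.*
2. *For some polynomial $g$, all polynomials $s$, and all $\varepsilon\le 1/2$, the problem is not NP-hard under randomized subexponential-time Levin reductions.*

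## 1.2 Comparison to Related Work

The only earlier proof of Theorem 1 that we know is that of [GJK26]. We keep its plan: an example is a witness encryption of its label, together with a proof that the ciphertext is well formed or a certain hard formula is satisfiable. The steps change as follows.

| Step | [GJK26] | This paper |
|---|---|---|
| Certifying ciphertexts | Trapdoor permutations [SZ25], then non-interactive witness-indistinguishable proofs (NIWIs) [BP15] | One obfuscated program and a counting argument |
| Refuting a formula from a predictor | Circuit lower bounds and hardness–randomness tradeoffs | Enumerating the keys of a pseudorandom function |
| The reduction | Intermediate problems, then a quasipolynomial reduction, then a randomized one | One two-step sampler |
| Excluding Levin reductions | Rompel's hash functions [Rom90] | Two images of a one-way function |

**Witness indistinguishability.** Lemma 8 below gives a ZAP in the sense of Dwork and Naor [DN07]. That ZAPs follow from $i\mathcal O$ and one-way functions is a theorem of Bitansky and Paneth [BP15]. Their route passes through invariant signatures, hidden-bits zero knowledge, and the Dwork–Naor transformation. We borrow their idea of obfuscating a program that outputs pseudorandomly generated commitments. A union bound over short commitments is also familiar from the hidden-bits literature [FLS90; DN07; QRW19]. Our observation is that applying these ideas directly to a three-move protocol makes the intermediate notions unnecessary.

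## 1.3 Our Techniques

**Transferring properties.** Suppose that every satisfiable formula has some property, and that failure of the property has certificates that are not too long. A certificate is then a refutation, so formulas that are hard to refute have the property too. This principle is due to Ilango [Ila25], building on [KP89; KZ20]. We use it once to obtain commitments and once to show that labels are unpredictable.

**Soundness by counting.** Take a three-move protocol in which, for a false statement, each first message can be completed for at most one of two challenges. Publish a random string $e$ of $k$ challenges. The prover must supply all $k$ first messages as one program, of length well below $k$. A proof of a false statement would then compress $e$. Obfuscating the program lets us change the witness in one copy at a time.

Witness indistinguishability holds for *every* $e$. The reduction can therefore choose $e$ itself, even though the predictor may depend on $e$, and no NIWI is needed.

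**Excluding Levin reductions.** As in [MP24], we map a satisfying assignment to a circuit, obfuscate it, and map it back. The result hides which assignment we started with. We apply this to the statement "$y_0$ or $y_1$ has a preimage", following Feige and Shamir [FS90], and obtain an inverter for a one-way function.

## 1.4 Further Related Work

Witness encryption was built from $i\mathcal O$ in [Gar+16] and tied to the NP-hardness of learning in [GK25]. Our one-way function is the obfuscated zero circuit of [Kom+22]. Ciphertext collisions serve as refutations in [GJK26, Lemma 29], and similarly in [ILT26, Lemma 3.6]. Our three-move protocol is a form of the scrambled truth tables of [BCC88]. The hybrid argument uses punctured programming [SW14], and the disjunction trick is from [FLS90]. The authors of [GJK26] credit Hirahara with the idea of certifying domain membership in zero knowledge. Krajíček [Kra26] gives a short model-theoretic treatment of [Ila25], which takes a NIWI as given.

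**Remainder of the paper.** Section 2 contains definitions and the transfer lemma. Sections 3 and 4 prove the two items of Theorem 1. Section 5, which Theorem 1 does not need, treats deterministic reductions. Section 6 lists open questions.

# 2 Preliminaries

## 2.1 Basics

A *polynomial* is a function $n^a$ with $a\ge1$, and *subexponential* means at most $2^{n^{o(1)}}$. We write NP statements as 3CNFs by the Cook–Levin theorem, which translates witnesses efficiently in both directions. Claims involving the parameter $n$ are meant for all sufficiently large $n$.

A gap problem comes with *witnesses* and a larger class of *weak witnesses*. Among the instances that meet its promise, the yes-instances are those with a witness, and the no-instances are those without a weak witness.

**Definition 2** (Levin and half-Levin reductions)**.** A *randomized $t$-time Levin reduction* from SAT consists of algorithms $R_0,R_1,R_2$ that run in time $t(|\varphi|)$, share a random string $\sigma$, and satisfy the following with $\eta=1/100$.

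1. If $\varphi$ is unsatisfiable, then $R_0(\varphi;\sigma)$ is a no-instance with probability at least $1-\eta$.
2. If $\varphi(w)=1$, then with probability at least $1-\eta$ over $\sigma$:
   - (a) $R_1(\varphi,w;\sigma)$ is a witness for the yes-instance $R_0(\varphi;\sigma)$, and
   - (b) for every weak witness $C$ of that instance, $R_2(\varphi,C;\sigma)$ satisfies $\varphi$ with probability at least $1-\eta$ over the additional coins of $R_2$.

A *half-Levin* reduction omits $R_2$ and condition (b).

## 2.2 Proof complexity

We identify tautologies with their negations. A PPS [CR79] is then a polynomial-time map $\mathcal L$ from strings to unsatisfiable formulas. We write $\mathcal L\text{-size}(\theta)$ for the length of a shortest preimage of $\theta$, or $\infty$ if there is none.

Written out, (PROOF COMPLEXITY) says that for every PPS $\mathcal L$ there are a PPS $\mathcal L'$ and an integer $d\ge1$ such that, for all large $\lambda$, some unsatisfiable $\theta_\lambda$ of length $\lambda$ has

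$$\mathcal L\text{-size}(\theta_\lambda)>2^{\mathcal L'\text{-size}(\theta_\lambda)^{1/d}}.\tag{1}$$

The next lemma is a form of results in [KP89; Ila25]. We include its proof for completeness.

**Lemma 3** (Transfer)**.** *Let $\mathcal P(n,\psi)$ be a property of formulas $\psi$ of length at most $2^n$. Suppose that*

1. *for all $n\ge n_0$, every satisfiable such $\psi$ has the property, and*
2. *failure of the property can be verified in nondeterministic time $2^{\mathrm{poly}(n)}$.*

*Then there are unsatisfiable formulas $\psi_n$, computable in time $\mathrm{poly}(n)$, such that $\mathcal P(n,\psi_n)$ holds for all large $n$.*

*Proof.* For a circuit $Q$, let $\mathrm{Sat}_Q$ be the 3CNF stating that some output of $Q$ encodes a satisfiable formula. Define a PPS $\mathcal L$ with two kinds of refutation of a formula $\theta$:

- the all-zero truth table of $\theta$;
- a tuple $(Q,\pi,n,\tau)$, where $Q(\pi)$ encodes $\theta$, $n\ge n_0$, and $\tau$ is a computation verifying that $\mathcal P(n,\mathrm{Sat}_Q)$ fails.

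Other strings are mapped to a fixed contradiction. The system is sound by condition 1. By condition 2, we have $|\tau|\le2^{n^a}$ for some constant $a$.

Take $\mathcal L'$, $d$, and $\theta_\lambda$ as in (1). Truth tables give $\mathcal L\text{-size}(\theta_\lambda)\le2^{O(\lambda)}$, so $\mathcal L'\text{-size}(\theta_\lambda)\le\lambda^{2d}$. Since $\mathcal L'$ runs in polynomial time, also $\mathcal L'\text{-size}(\theta_\lambda)\ge\lambda^{\Omega(1)}$. Hence $\mathcal L\text{-size}(\theta_\lambda)>2^{\lambda^\gamma}$ for some constant $\gamma>0$.

Put $\lambda=n^{\lceil2a/\gamma\rceil}$. Let $Q$ be the circuit that runs $\mathcal L'$ on strings of length at most $\lambda^{2d}$, and set $\psi_n=\mathrm{Sat}_Q$. This formula is unsatisfiable because $\mathcal L'$ is sound. If $\mathcal P(n,\psi_n)$ failed, then $\theta_\lambda$ would have an $\mathcal L$-refutation of length $O(2^{n^a})+\mathrm{poly}(n)<2^{\lambda^\gamma}$, a contradiction. □

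## 2.3 Cryptography

Call a circuit *small* if it has size $2^{O(n)}$. We write $X\approx Y$ if, for every constant $a$ and all large $n$, no circuit of size $2^{an}$ distinguishes $X$ from $Y$ with advantage $2^{-an}$. The distributions may depend on further parameters, such as formulas and assignments, and the threshold for $n$ must be uniform over those parameters. The relation $\approx$ is preserved by small randomized circuits, by averaging over a parameter, and by hybrid arguments with $2^{O(n)}$ steps.

**Obfuscation.** An obfuscator [Bar+12] is a randomized polynomial-time algorithm $i\mathcal O(P,1^\lambda)$ that always outputs a circuit equivalent to $P$. Assumption (CRYPTO) provides $\delta>0$ with the following property for all large $\lambda$. For equivalent circuits of the same size, at most $\lambda$, no circuit of size $2^{\lambda^\delta}$ distinguishes their obfuscations with advantage $2^{-\lambda^\delta}$.

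(The definition in [GJK26] asks for security against every subexponential bound, which implies that such a $\delta$ exists. Otherwise, choose $\lambda_1<\lambda_2<\cdots$ so that $\delta=1/j$ fails at $\lambda_j$. Then security fails for the subexponential bound equal to $2^{\lambda^{1/j}}$ on $[\lambda_j,\lambda_{j+1})$.)

For a circuit $P$ of size $S$ with at most $S$ inputs, let $\mathcal O(P)=i\mathcal O(P,1^\lambda)$ with $\lambda=S^{\lceil2/\delta\rceil}$. For equivalent $P,P'$ of the same large size $S$,

$$\text{no circuit of size }2^{S^2}\text{ distinguishes }\mathcal O(P)\text{ from }\mathcal O(P')\text{ with advantage }2^{-S^2}.\tag{2}$$

In particular, $\mathcal O(P)\approx\mathcal O(P')$ when $S\ge n$. We pad the description of $\mathcal O(P)$ to a length that is a fixed polynomial in $S$, and we read every string as some circuit of the expected arity. A circuit with several outputs is obfuscated by adding an input that selects the output bit.

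**Pseudorandom functions.** We import the following standard result.

**Theorem 4** (Puncturable pseudorandom functions [Hås+99; GGM86; BW13; Kia+13; BGI14])**.** *Suppose that $H_n$ is computable in time $\mathrm{poly}(n)$ and that no circuit of size $2^n$ inverts it on a random input with probability $2^{-n}$. Then there are a polynomial $\kappa$ and, for every $\ell$, functions $F_K\colon\{0,1\}^\ell\to\{0,1\}^\ell$ with keys $K\in\{0,1\}^{\kappa(n)}$, such that:*

1. *Given $K$ and $i$, one can compute $F_K(i)$ and a punctured key $K_i$. Given $K_i$ and $j\ne i$, one can compute $F_K(j)$. All of this takes time $\mathrm{poly}(n,\ell)$.*
2. *For $\ell\le2^{O(n)}$ and every $i$, we have $(K_i,F_K(i))\approx(K_i,\rho)$, where $K$ and $\rho\in\{0,1\}^\ell$ are uniform and independent.*

The key length does not depend on $\ell$. To obtain these parameters, take the length-doubling generator of [Hås+99] with a polynomial seed length large enough for security $2^{n^2}$. Use the tree of [GGM86] with depth $\ell$, and stretch each leaf to $\ell$ bits. The key $K_i$ lists the siblings of the path to $i$, and the security reduction loses a factor of $\mathrm{poly}(n,\ell)$.

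## 2.4 Learning and Implicit MCSP

**Definition 5** ([GJK26])**.** Let $g(s)\ge s$ and $0<\varepsilon\le1/2$. An instance of $\mathsf{Total\text{-}Learn}_{g,\varepsilon}[s]$ is a circuit $\mathcal E$ of size $\mathrm{poly}(m)$ that samples pairs $(x,b)\in\{0,1\}^m\times\{0,1\}$. It is promised to have *full support*, meaning that every $x$ occurs.

- A witness is a circuit $C$ of size at most $s(m)$ with $\Pr_{\mathcal E}[C(x)=b]=1$.
- A weak witness is a circuit $C$ of size at most $g(s(m))$ with $\Pr_{\mathcal E}[C(x)=b]\ge1/2+\varepsilon(m)$.

The problem $\mathsf{Gap}_{g,\varepsilon}\text{-}\mathsf{ImpMCSP}[s]$ adds the promise that $\mathcal E$ is *consistent*, meaning that no $x$ occurs with both labels.

# 3 NP-Hardness

## 3.1 Commitments

For a formula $\chi$ and a bit $b$, let $W_\chi(b;r)$ be the result of applying $\mathcal O$, with coins $r$, to the circuit $w\mapsto b\wedge\chi(w)$ padded to size $(n+|\chi|)^2$. This is a witness encryption of $b$:

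- **(W1)** If $\chi(w)=1$, then the circuit $W_\chi(b;r)$ outputs $b$ on $w$.
- **(W2)** If $\chi$ is unsatisfiable, then $W_\chi(0)\approx W_\chi(1)$, by (2).

**Lemma 6** (Commitments)**.** *There is a $\mathrm{poly}(n)$-time function $\mathrm{Com}(b;r)$ that is*

- *binding: $\mathrm{Com}(0;r)\ne\mathrm{Com}(1;r')$ for all $r,r'$, and*
- *hiding: $\mathrm{Com}(0)\approx\mathrm{Com}(1)$.*

*Moreover, no small circuit inverts $H(r)=\mathrm{Com}(0;r)$ with probability $2^{-n}$.*

*Proof.* Let $\mathcal P(n,\chi)$ say that $W_\chi$ is binding. It holds for satisfiable $\chi$ by (W1), and a pair $r,r'$ certifies its failure. Lemma 3 gives unsatisfiable $\chi_n$ for which $\mathrm{Com}=W_{\chi_n}$ is binding. Hiding follows from (W2).

An inverter for $H$ never succeeds on $\mathrm{Com}(1)$, which has no preimage. By hiding, it succeeds on $\mathrm{Com}(0)$ with probability less than $2^{-n}$. □

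We fix $\mathrm{Com}$ and $H$, together with the functions $F_K$ that Theorem 4 builds from $H$.

## 3.2 Witness-Indistinguishable Proofs

We start with a protocol that has a one-bit challenge. Let $\theta$ be a 3CNF of length $2^{O(n)}$. View its $j$th clause as a function $\theta_j\colon\{0,1\}^3\to\{0,1\}$, and write $y|_j$ for the restriction of an assignment $y$ to that clause.

The prover's coins $\rho$ consist of a mask $\mu$, with one bit per variable, and strings $r_{j,\alpha}$ for all $j$ and all $\alpha\in\{0,1\}^3$. Its first message is the table

$$A(\rho)=\Big(\mathrm{Com}\big(\theta_j(\alpha\oplus\mu|_j);\,r_{j,\alpha}\big)\Big)_{j,\alpha}.$$

Given a satisfying assignment $w$, it answers the challenges $0$ and $1$ with

$$Z_0(w,\rho)=\rho,\qquad Z_1(w,\rho)=\big(y,(r_{j,y|_j})_j\big),\quad\text{where }y=w\oplus\mu.$$

For a table $T$, an answer $\rho$ to challenge $0$ is *valid* if $A(\rho)=T$. An answer $(y,(r_j)_j)$ to challenge $1$ is *valid* if $T_{j,y|_j}=\mathrm{Com}(1;r_j)$ for all $j$. Honest answers are always valid.

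**Claim 7.**

1. *If $\theta$ is unsatisfiable, then no table has valid answers to both challenges.*
2. *If $w$ and $w'$ satisfy $\theta$, then $(A(\rho),Z_\beta(w,\rho))\approx(A(\rho),Z_\beta(w',\rho))$ for each $\beta\in\{0,1\}$ and uniform $\rho$.*

*Proof.* Given valid answers to both challenges, binding implies that $\theta_j((y\oplus\mu)|_j)=1$ for all $j$. So $y\oplus\mu$ satisfies $\theta$, which proves item 1.

In item 2, the distributions are identical when $\beta=0$. When $\beta=1$, the string $y$ is uniform, and we condition on it. The coins of the unopened entries appear nowhere else, so hiding lets us replace these entries, one at a time, by commitments to $1$. This leaves a table of commitments to $1$, opened at the positions given by $y$. That distribution does not depend on $w$. □

**Lemma 8** (ZAPs)**.** *For $N\le2^{O(n)}$ there are $k=\mathrm{poly}(n,N)$, a randomized algorithm $\mathrm{Prove}_e(\theta,w)$, and a deterministic algorithm $\mathrm{Ver}_e(\theta,\pi)$, where $e\in\{0,1\}^k$ and $\theta$ is a 3CNF of length at most $N$. Both run in time $\mathrm{poly}(n,N)$, proofs have a fixed length, and the following hold.*

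1. *For every $e$, if $\theta(w)=1$, then $\mathrm{Ver}_e$ accepts every output of $\mathrm{Prove}_e(\theta,w)$.*
2. *All but a $2^{-n}$ fraction of the strings $e$ are* sound*, meaning that $\mathrm{Ver}_e$ accepts no proof of any unsatisfiable $\theta$.*
3. *For every $e$, if $w$ and $w'$ satisfy $\theta$, then $\mathrm{Prove}_e(\theta,w)\approx\mathrm{Prove}_e(\theta,w')$.*

*Proof.* Pad the coins $\rho$ to a length $\ell=\mathrm{poly}(n,N)$ with $\ell\ge n+N$. Consider the circuits

$$P_K(j)=A(F_K(j)),\qquad P_{K_i,T}(j)=\begin{cases}T&\text{if }j=i,\\ A(F_K(j))&\text{otherwise,}\end{cases}$$

where the second uses only the punctured key. Pad all of them to a common size $\mathrm{poly}(n,N)\ge n$, and let $q$ be the length of their obfuscations. Now set

$$k=q+N+n+1.$$

Since $k<2^\ell$, we may regard $1,\dots,k$ as inputs to $F_K$.

> **Prover.** Choose a uniform $K$. Output $G=\mathcal O(P_K)$ and the answers $z_i=Z_{e_i}(w,F_K(i))$ for $i=1,\dots,k$, padded to a fixed length.
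>
> **Verifier.** Accept if, for every $i\le k$, the answer $z_i$ is valid for the table $G(i)$ and the challenge $e_i$.

Item 1 is immediate.

**Soundness.** Fix an unsatisfiable $\theta$ and any $q$-bit program $G$. By Claim 7, each table $G(i)$ can be answered for at most one challenge. So at most one string $e$ admits an accepted proof of $\theta$ that begins with $G$. There are fewer than $2^{N+1+q}=2^{k-n}$ pairs $(\theta,G)$, which proves item 2.

**Indistinguishability.** Let $\Pi_i(u)$ be a proof whose answers use $w'$ before position $i$, use $u\in\{w,w'\}$ at position $i$, and use $w$ afterwards. As $k\le2^{O(n)}$, it suffices to show that $\Pi_i(w)\approx\Pi_i(w')$.

Let $M(K_i,T,z)$ output the proof with program $\mathcal O(P_{K_i,T})$ and $i$th answer $z$, computing the other answers of $\Pi_i$ from $K_i$. This is a small randomized circuit that does not depend on $u$. For uniform $\rho$ independent of $K$,

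$$\Pi_i(u)\;\approx\;M\big(K_i,A(F_K(i)),Z_{e_i}(u,F_K(i))\big)\;\approx\;M\big(K_i,A(\rho),Z_{e_i}(u,\rho)\big).$$

The first step applies (2) for each fixed $K$, since $P_K$ is equivalent to $P_{K_i,A(F_K(i))}$. The second step is Theorem 4. By Claim 7, the right-hand distributions for $u=w$ and $u=w'$ are indistinguishable. □

## 3.3 NP-Hardness of Implicit MCSP

Let $\varphi$ be a formula of length at most $n$, and let $\psi$ be an auxiliary formula of length at most $2^n$. For $r=(r_1,r_2)$, define

$$\mathrm{Enc}(b;r)=\big(\mathrm{Com}(b;r_1),\,W_\varphi(b;r_2)\big).$$

Call $(b,r)$ an *opening* of the string $\mathrm{Enc}(b;r)$. For any string $c$ of this length, let $\theta_c$ be the 3CNF expressing

$$\text{“}c\text{ has an opening, or }\psi\text{ is satisfiable.”}$$

Its length is at most some $N=\mathrm{poly}(n,|\psi|)$. Take $k$ from Lemma 8, and let $e\in\{0,1\}^k$. We define two distributions for each bit $b$.

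- $Y_b$: choose a uniform $r$, put $c=\mathrm{Enc}(b;r)$, and output $(c,\mathrm{Prove}_e(\theta_c,(b,r)))$.
- $X_b$: do the same, but take all the coins from $F_K(0^\ell)$ for a uniform $K$, where $\ell$ is the number of coins needed.

Theorem 4 gives $X_b\approx Y_b$. The distribution $X_b$ uses only $\kappa(n)$ random bits, however long $\psi$ is.

**Lemma 9** (Unpredictable labels)**.** *There are unsatisfiable formulas $\psi_n$, computable in time $\mathrm{poly}(n)$, such that $\psi=\psi_n$ has the following property.*

> $\mathcal P(n,\psi)$: *For every unsatisfiable $\varphi$ of length at most $n$ and every $e$, no circuit of size $2^n$ distinguishes $X_0$ from $X_1$ with advantage $2^{-n}$.*

*Proof.* We check the two conditions of Lemma 3.

Suppose that $\psi(v)=1$ and that $\varphi$ is unsatisfiable. Then $v$ is a witness for every $\theta_c$, and $\mathrm{Sim}(c)=(c,\mathrm{Prove}_e(\theta_c,v))$ is a small randomized circuit. Item 3 of Lemma 8, applied for each fixed $r$, gives $Y_b\approx\mathrm{Sim}(\mathrm{Enc}(b))$. Hiding and (W2) give $\mathrm{Enc}(0)\approx\mathrm{Enc}(1)$. Therefore

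$$X_0\approx Y_0\approx\mathrm{Sim}(\mathrm{Enc}(0))\approx\mathrm{Sim}(\mathrm{Enc}(1))\approx Y_1\approx X_1,$$

uniformly in $\varphi$, $\psi$, and $e$. This is condition 1.

To verify that the property fails, guess $\varphi$, $e$, and a distinguisher. Check by exhaustive search that $\varphi$ is unsatisfiable, and compute the advantage exactly by enumerating the $2^{\kappa(n)}$ keys. This takes time $2^{\kappa(n)+O(n)}$, which gives condition 2. □

**Theorem 10** (The reduction)**.** *Given $1^n$, a formula $\varphi$ of length at most $n$, and a string $e$ of length $k=\mathrm{poly}(n)$, one can construct in polynomial time a sampler $\mathcal E_{\varphi,e}$ over $\{0,1\}^m\times\{0,1\}$, where $n\le m\le\mathrm{poly}(n)$, with the following properties.*

1. *It is consistent for every $e$, and it has full support for all but a $2^{-n}$ fraction of the strings $e$.*
2. *For every $e$, given $w$ with $\varphi(w)=1$, one can construct in polynomial time a circuit $C_w$ that is correct on every sample.*
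3. *For every $e$, if $\varphi$ is unsatisfiable, then every circuit of size $2^n$ is correct with probability less than $1/2+2^{1-n}$.*

*Proof.* Take $\psi=\psi_n$ from Lemma 9. Let $m$ be the length of the pairs $x=(c,\pi)$, and write $V(x)=\mathrm{Ver}_e(\theta_c,\pi)$. The sampler works as follows.

> 1. With probability $2^{-n}$, choose $x=(c,\pi)$, $b$, and $r$ uniformly, and then:
>    - if $V(x)=0$, output $(x,0)$;
>    - if $V(x)=1$ and $c=\mathrm{Enc}(b;r)$, output $(x,b)$.
> 2. If nothing has been output, choose a fresh uniform bit $b$ and output $(X_b,b)$.

By item 1 of Lemma 8, every sample $(x,b)$ is of one of two kinds:

$$V(x)=0\text{ and }b=0,\qquad\text{or}\qquad V(x)=1\text{ and }c\text{ has an opening }(b,r).\tag{3}$$

**Promise.** Consistency follows from (3) and binding. Now suppose that $e$ is sound. Step 1 can output every $x$ with $V(x)=0$. If $V(x)=1$, then $\theta_c$ is satisfiable. Since $\psi_n$ is unsatisfiable, $c$ has an opening, so step 1 can output this $x$ as well.

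**Completeness.** Let $C_w(x)=V(x)\wedge c_2(w)$, where $c_2$ is the second component of $c$, read as a circuit. By (3) and (W1), $C_w$ is correct on every sample.

**Soundness.** The sampler is within statistical distance $2^{-n}$ of $(X_b,b)$ with $b$ uniform. By Lemma 9, a circuit of size $2^n$ is therefore correct with probability at most $1/2+2^{-n-1}+2^{-n}$. □

*Proof of Theorem 1, item 1.* As $m\ge n$, some fixed polynomial $s(m)$ bounds the size of $C_w$, and the sampler has size $\mathrm{poly}(m)$. Let $g$ and $\varepsilon^{-1}$ be subexponential. As $m\le\mathrm{poly}(n)$, there is a constant $n_1$ beyond which Theorem 10 applies, $g(s(m))\le2^n$, and $\varepsilon(m)\ge2^{1-n}$.

On input $\varphi$, set $n=\max(|\varphi|,n_1,7)$, choose $e$ uniformly, and output $\mathcal E_{\varphi,e}$. Map a satisfying assignment $w$ to $C_w$. By Theorem 10, this is a half-Levin reduction to both problems, with error at most $2^{-n}<1/100$. □

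# 4 Conditional Impossibility of Levin Reductions

*Proof of Theorem 1, item 2.* Let $g$ be a polynomial such that $\mathcal O$ maps circuits of any large size $S$ to circuits of size at most $g(S)$. Suppose that $(R_0,R_1,R_2)$ is a randomized subexponential-time Levin reduction from SAT to either problem, for some polynomial $s$ and some $\varepsilon\le1/2$. We will invert the function $H$ of Lemma 6.

Choose $u_0,u_1$ uniformly and independently, and put $y_i=H(u_i)$. From $(y_0,y_1)$, build the formula $\varphi$ expressing

$$\text{“there is a pair }(j,u)\text{ with }H(u)=y_j\text{.”}$$

A satisfying assignment has *type* $j$ if it encodes a pair $(j,u)$. Let $w_i$ be the assignment that encodes $(i,u_i)$. Define an algorithm $B(\varphi,w)$ as follows.

> 1. Choose $\sigma$, and compute $\mathcal E=R_0(\varphi;\sigma)$ and $C=R_1(\varphi,w;\sigma)$. Let $m$ be the example length of $\mathcal E$, and put $S=s(m)\ge m$. Halt unless $C$ is an $m$-input circuit of size at most $S$.
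> 2. If $S\le\sqrt n$, let $\widetilde C$ be the lexicographically first circuit of size at most $S$ that is equivalent to $C$. Otherwise, pad $C$ to size $S$ and let $\widetilde C=\mathcal O(C)$.
> 3. Output $R_2(\varphi,\widetilde C;\sigma)$.

Since $|\varphi|=\mathrm{poly}(n)$, the reduction runs in time $2^{n^{o(1)}}$. The search in step 2 takes time $2^{O(\sqrt n\log n)}$. So $B$ is computed by a small randomized circuit.

Let $p_{ij}$ be the probability that $B(\varphi,w_i)$ outputs a satisfying assignment of type $j$. Given only $y_1$, we can choose $u_0$ ourselves and run $B(\varphi,w_0)$, which inverts $y_1$ with probability at least $p_{01}$. By Lemma 6 and symmetry,

$$p_{01}+p_{10}\le2^{1-n}.\tag{4}$$

With probability at least $1-2\eta$, the string $\sigma$ meets condition 2 of Definition 2 for both $w_0$ and $w_1$. Fix $u_0,u_1$ and such a $\sigma$, and let $p'_{ij}$ be the corresponding conditional probabilities. The circuit $\widetilde C$ is a weak witness, so

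$$p'_{00}+p'_{01}\ge1-\eta.$$

Because $\mathcal E$ has full support, the circuits $C$ obtained from $w_0$ and $w_1$ are equivalent. If $S\le\sqrt n$, they give the same $\widetilde C$. Otherwise, by (2), no circuit of size $2^n$ distinguishes the two distributions of $\widetilde C$ with advantage $2^{-n}$. Running $R_2$ and testing its output takes size less than $2^n$, so in both cases

$$p'_{10}\ge p'_{00}-2^{-n}.$$

Adding the last two inequalities and averaging gives $p_{01}+p_{10}\ge(1-2\eta)(1-\eta-2^{-n})$, which contradicts (4). □

# 5 Deterministic Reductions

Alongside their main theorem, the authors of [GJK26] give deterministic variants by derandomizing a NIWI verifier. Theorem 10 itself supplies a suitable NIWI, through the idea from [BP15] of sending an obfuscated decryptor for the verifier to test.

**Corollary 11.** *If $\mathsf{promise\text{-}BPP}=\mathsf{promise\text{-}P}$, then the reduction in Theorem 1 can be made deterministic polynomial-time. Without this extra assumption, it can be made deterministic quasipolynomial-time. In that case the examples still have polynomial length and the no-case bound is unchanged, while the sampler and the witness circuit have quasipolynomial size.*

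*Proof.* We replace Lemma 8 by a proof system with $k=0$. Given $\theta$ of length at most $N$ and a satisfying assignment $w$, apply Theorem 10 to $\theta$ with parameter $n'=n^2+N$. The prover chooses $e$ itself and sends $(e,\mathcal O(C_w))$, with $C_w$ padded to a fixed polynomial size. Except with probability $2^{-n'}$, the sampler has full support, and then all the circuits $C_w$ are equivalent. So (2) gives witness indistinguishability.

In an honest proof $(e,D)$, the circuit $D$ is correct on $\mathcal E_{\theta,e}$ with probability $1$. If $\theta$ is unsatisfiable, this probability is at most $2/3$ for every proof $(e,D)$ of the prescribed length. Separating the two cases is a promise-BPP problem, so the extra assumption gives a deterministic polynomial-time verifier.

Without that assumption, use Theorem 4 with $\lceil\log n'\rceil$ in place of $n$. The strings $F_K(0^\ell)$ then fool circuits of size $\mathrm{poly}(n')$, and there are $2^{\mathrm{polylog}(n')}$ keys. The verifier accepts if $D$ is correct on the samples generated from all of these strings.

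Now repeat Section 3.3 with this proof system. Lemma 9 involves only the prover, which runs in polynomial time. The verifier appears only inside the sampler and the witness circuit. □

The quasipolynomial variant in [GJK26, Corollary 41] is stated with a polynomial size threshold. However, the witness circuit built there (their Claim 36) also contains the quasipolynomial verifier. We claim only a quasipolynomial threshold for that variant.

# 6 Open Questions

Do the two assumptions alone give a deterministic polynomial-time reduction? It would suffice to construct a sound string $e$ for Lemma 8 in polynomial time. Also, Section 3 uses obfuscation beyond witness encryption only to compress the first messages. Can witness encryption replace $i\mathcal O$ in item 1 of Theorem 1?
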